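# An Exact Step-Size Threshold for Weak Convergence of a Stochastic Proximal Point Algorithm with Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Each iteration of Iiduka's stochastic proximal point algorithm applies a proximal step of size $\gamma_n$, a constraint mapping, and a Halpern step of weight $\alpha_n$. This paper determines how far these parameters can be reduced when the constraint mappings are metric projections and the finitely many convex functions are only lower semicontinuous. The problem, posed in a real Hilbert space, is assumed to have a solution with Lagrange multipliers. Sampling may be cyclic, reshuffled, or independent. For nonincreasing, square-summable $(\gamma_n)$ and $\alpha_n=o(\gamma_n)$, the iterates almost surely converge weakly to a solution of every such problem if and only if
$$\sum_n\alpha_n=\infty\quad\text{or}\quad\liminf_{n\to\infty}n\gamma_n>0 .$$
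Necessity is shown by an example consisting of one sublinear function and one hyperplane in $\ell^2$. Thus, without the Halpern step, $\gamma_n=1/n$ always works, whereas $\gamma_n=1/(n\log n)$ can fail. The function in the example has to take the value $+\infty$: for real-valued functions, the threshold can be replaced by $\sum_n\gamma_n=\infty$, with no Lipschitz condition.

## 1 Introduction

Incremental and stochastic proximal point algorithms minimize a sum of convex functions by handling one term at a time. Their step sizes are usually required to satisfy
$$\sum_n\gamma_n=\infty,\qquad\sum_n\gamma_n^2<\infty.\tag{1.1}$$

Under (1.1) and a maximality assumption, weighted *averages* of the iterates converge weakly, even for monotone operators. This was proved for cyclic order in [13] and for independent sampling in [7]. Results on the iterates themselves use more structure. They are set in finite dimensions [1, 6, 11, 16] or in locally compact spaces [4], or they impose a Lipschitz-type growth condition [14]. Closest to the threshold found here is the condition $\sup_n(1/\gamma_{n+1}-1/\gamma_n)<\infty$, which was used in [2] to obtain weak convergence of a related two-block scheme. A continuous-time counterpart appears in [3].

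Iiduka [10, Algorithm 2] combined the stochastic proximal step with firmly nonexpansive constraint mappings and Halpern's iteration [8]. Theorem 4.1 of [10] states that the weak cluster points of the iterates are almost surely optimal. It assumes continuous functions, bounded iterates, and $\sum_n\alpha_n=\infty$. Its step-size conditions force $n\gamma_n^2\to\infty$, and its analysis bounds the subgradients along the iterates, which continuity does not guarantee in infinite dimensions. This raises the question of how much of the continuity, the Halpern step, and the size of $\gamma_n$ is needed. The present paper answers it for metric projections, nonincreasing square-summable step sizes, and problems that have Lagrange multipliers.

The first contribution is an example (Theorem 3.1). For *every* nonincreasing sequence with $\liminf_n n\gamma_n=0$, there is a problem with a unique solution on which the iterates with summable $(\alpha_n)$ almost surely fail to converge weakly. The same problem works for all the sampling rules considered. The construction borrows from Hundal [9] (see also [12]) the idea of leading the iterates along a spherical curve that approaches a hyperplane. Hundal's iterates converge weakly but not strongly. Here the curve returns infinitely often to one fixed direction, and function values are used to keep its future returns from acting as shortcuts. As a result, weak convergence fails as well.

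The second contribution is a convergence analysis showing that the example cannot be improved (Theorem 4.1). For nonincreasing steps satisfying (1.1) and $\alpha_n=o(\gamma_n)$, each of the following restores convergence: nonsummable Halpern weights, $\liminf_n n\gamma_n>0$, or real-valued functions. Neither averaging nor a bound on the subgradients is used. Theorem 4.2 treats larger step sizes, including the power sequences of [10], when the iterates are bounded. The proofs compare an iterate with a well-chosen earlier one, a device familiar from last-iterate analysis [15].

Section 2 states the problem and the main theorem. Section 3 constructs the example, and Section 4 gives the convergence analysis. Section 5 compares specific step sizes, and Section 6 summarizes the results and their scope.

## 2 Preliminaries

### 2.1 Notation and definitions

Let $H$ be a separable real Hilbert space, and let $\rightharpoonup$ denote weak convergence. The indicator function of a nonempty closed convex set $C$ is $\iota_C$, and the metric projection onto $C$ is $P_C$. For a proper, lower semicontinuous, convex function $h$, $\mathrm{Prox}_h(x)$ is the minimizer of $h+\frac12\|\cdot-x\|^2$. In particular, $\mathrm{Prox}_{\gamma\iota_C}=P_C$.

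**Proposition 2.1** [5].

(i) $\mathrm{Prox}_{\gamma h}$ is nonexpansive, and $x^+=\mathrm{Prox}_{\gamma h}(x)$ if and only if $(x-x^+)/\gamma\in\partial h(x^+)$.

(ii) The support function of a nonempty closed convex set $D$ is proper, lower semicontinuous, and sublinear, and all its subgradients belong to $D$.

(iii) (Opial) Let $S\neq\emptyset$. If $(\|x_n-p\|)$ converges for every $p\in S$ and all weak cluster points of $(x_n)$ lie in $S$, then $(x_n)$ converges weakly to a point of $S$.

### 2.2 Main problem and main theorem

**Problem 2.1.** For $i=1,\dots,I$, let $f^{(i)}\colon H\to(-\infty,\infty]$ be proper, lower semicontinuous, and convex. Let $C^{(i)}$ be nonempty, closed, and convex, and let $\pi_i>0$ with $\sum_i\pi_i=1$. The task is to
$$\text{minimize }\sum_{i=1}^I\pi_if^{(i)}(x)\quad\text{subject to }x\in\bigcap_{i=1}^IC^{(i)}.$$
Put $h^{(i)}:=f^{(i)}$, $h^{(I+i)}:=\iota_{C^{(i)}}$, and $\pi_{I+i}:=\pi_i$. It is assumed that there exist $z\in H$ and multipliers $u^{(j)}\in\partial h^{(j)}(z)$ with $\sum_{j=1}^{2I}\pi_ju^{(j)}=0$.

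The multiplier assumption holds, for example, if a solution exists, the $f^{(i)}$ are continuous, and $C^{(i)}=H$. Define
$$g^{(j)}:=h^{(j)}-h^{(j)}(z)-\langle u^{(j)},\cdot-z\rangle\ge0 .$$
Since $\sum_j\pi_jg^{(j)}$ is the constrained objective minus its minimum, the solution set $X^\star$ is the set of common zeros of the $g^{(j)}$. Replacing $z$ by another solution changes neither $u^{(j)}$ nor $g^{(j)}$.

**Algorithm 1** ([10, Algorithm 2] with metric projections). Given $x_0\in H$ and sampled indices $w_n\in\{1,\dots,I\}$, compute
$$y_n:=P_{C^{(w_n)}}\big(\mathrm{Prox}_{\gamma_nf^{(w_n)}}(x_n)\big),\qquad x_{n+1}:=\alpha_nx_0+(1-\alpha_n)y_n .$$

The choice $\alpha_n=0$, $C^{(i)}=H$ gives the plain incremental or stochastic proximal point algorithm.

For a fixed $m\ge1$, *block $t$* consists of iterations $tm,\dots,tm+m-1$. A block is *complete* if every index is sampled in it. Let $\chi_t$ be the indicator of this event, and let $\mathcal F_t:=\sigma(w_0,\dots,w_{tm-1})$.

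**Assumption 2.1.** There exist $m\ge1$ and $\rho>0$ such that, for every $t$, conditionally on $\mathcal F_t$, index $i$ occurs in block $t$ an expected $m\pi_i$ times, and $\rho_t:=\mathbb E[\chi_t|\mathcal F_t]\ge\rho$.

This covers independent sampling with law $\pi$. For uniform $\pi$, it also covers every rule that uses a permutation in each block, whether deterministic or random.

**Assumption 2.2.** The sequence $(\gamma_n)\subset(0,\infty)$ is nonincreasing, $(\alpha_n)\subset[0,1)$, and $\alpha_n/\gamma_n\to0$.

**Theorem 2.1.** *Suppose that Assumption 2.2 holds and $\sum_n\gamma_n^2<\infty$. The following are equivalent.*

(a) *For every instance of Problem 2.1, every $x_0$, and every sampling satisfying Assumption 2.1, $(x_n)$ almost surely converges weakly to a point of $X^\star$.*

(b) *For all such data, almost surely every weak cluster point of $(x_n)$ lies in $X^\star$.*

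(c) *$\sum_n\alpha_n=\infty$ or $\liminf_nn\gamma_n>0$.*

Clearly (a) implies (b). Theorem 3.1 shows that (b) implies (c), and Theorem 4.1 shows that (c) implies (a).

Both proofs use the following notation. Block $t$ contains $m$ Halpern steps and $2m$ proximal steps $x\mapsto x^+=\mathrm{Prox}_{\gamma h^{(j)}}(x)$. Put
$$\bar x_t:=x_{tm},\quad\bar\gamma_t:=\gamma_{tm},\quad\bar\alpha_t:=\sum_{n=tm}^{tm+m-1}\alpha_n,\quad E_t:=\sum\big(\|x^+-x\|^2+\gamma g^{(j)}(x^+)\big),$$
where the last sum runs over the proximal steps of the block.

## 3 Nonconvergence below the harmonic threshold

**Theorem 3.1.** *Let $(\gamma_n)\subset(0,\infty)$ be nonincreasing with $\liminf_nn\gamma_n=0$. There exist a closed hyperplane $C$ through the origin of $H=\ell^2$, a lower semicontinuous sublinear function $\psi\colon H\to[0,\infty]$, and a point $x_0\in C$ with the following property.*

*Suppose that $f^{(i)}\in\{\psi,\iota_C,0\}$ and $C^{(i)}\in\{C,H\}$, and that both $\psi$ and $\iota_C$ occur among the functions $h^{(j)}$. These data form an instance of Problem 2.1 with $X^\star=\{0\}$. If Assumption 2.1 holds and $(\alpha_n)\subset[0,1)$ is summable, then $(x_n)$ is bounded, and almost surely it has a nonzero weak cluster point and does not converge weakly.*

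Two special cases are the deterministic iteration $x_{n+1}=P_C(\mathrm{Prox}_{\gamma_n\psi}(x_n))$ and the stochastic proximal point algorithm that chooses between $\psi$ and $\iota_C$ by tossing a coin.

### 3.1 Construction of the example

Let $\{e_*,e_0,a_1,b_1,a_2,b_2,\dots\}$ be an orthonormal basis, and set
$$C:=\{e_*\}^\perp,\qquad c_k:=\frac{e_0+b_k}{\sqrt2},\qquad\theta_k:=\frac{\pi}{2^{k+1}},\qquad x_0:=\sum_{k\ge1}2^{-k}a_k .$$
The iterates will be led along the quarter circles $a_1\to c_1\to a_2\to c_2\to\cdots$. *Stage $k$* consists of the unit vectors
$$\cos(l\theta_k)a_k+\sin(l\theta_k)c_k\qquad(l=0,\dots,2^k-1),$$
followed by
$$\cos(l\theta_k)c_k+\sin(l\theta_k)a_{k+1}\qquad(l=0,\dots,2^k-1).$$
Listing the stages in order gives a sequence $p_1,p_2,\dots$. Stage $k$ occupies the indices $J_k=\{j_k,\dots,j_{k+1}-1\}$, where $p_{j_k}=a_k$ and $j_k\ge k$.

Let $\tau_j$ be the forward unit tangent at $p_j$, obtained by replacing $(\cos,\sin)$ with $(-\sin,\cos)$ in its formula. For $j\in J_k$, put
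$$\mathcal A_j:=\{i\in J_k:i\ge j\}\cup\{j_l:l>k\}.$$
Since $a_k,c_k,a_{k+1},a_{k+2},\dots$ are orthonormal,
$$p_{j+1}=\cos\theta_k\,p_j+\sin\theta_k\,\tau_j,\qquad\langle\tau_j,p_i\rangle\ge0\quad(i\in\mathcal A_j).\tag{3.1}$$
The inequality can fail for other points of later stages, because $\langle c_k,c_l\rangle=1/2$ for $l\ne k$. Those points will be given large function values.

Put $\varepsilon_j:=4^{-j}$ and $n_0:=1$. Integers $n_j$ and numbers $\Gamma_k$ are chosen one stage at a time. Suppose that $n_j$ has been defined for $j<j_k$. First choose $\Gamma_k\ge k$ such that
$$\Gamma_k\,\varepsilon_jn_j\gamma_{2n_j}\ge1\qquad(1\le j<j_k).\tag{3.2}$$
Next choose $n_{j_k}\ge\varepsilon_{j_k}^{-4}n_{j_k-1}$, and put $n_j:=\varepsilon_j^{-4}n_{j-1}$ for the remaining $j\in J_k$, in such a way that
$$2\Gamma_k\,n_j\,\gamma_{n_{j_k}}\le\varepsilon_j\qquad(j\in J_k).\tag{3.3}$$
This is possible because the ratios $n_j/n_{j_k}$ do not depend on the choice of $n_{j_k}$ and $\liminf_nn\gamma_n=0$.

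Finally, define heights $\beta_j:=\varepsilon_j/\sqrt{n_j}$, and define costs $G_{j_k}:=0$ and $G_j:=\Gamma_k$ for $j\in J_k\setminus\{j_k\}$. Set
$$D:=\{u\in H:\langle u,p_j+\beta_je_*\rangle\le G_j\text{ for all }j\},\qquad\psi(x):=\sup_{u\in D}\langle u,x\rangle .$$
Since $0\in D$, the function $\psi$ is nonnegative. The multiplier assumption holds with $z=0$ and all multipliers zero.

### 3.2 Nonconvergence analysis of Algorithm 1

Theorem 3.1 is proved by means of three lemmas. Throughout, $B$ denotes a finite constant that may depend on the sample path and may change between occurrences, but does not depend on $j$ or $k$.

**Lemma 3.1.** (i) *$C\cap\operatorname{dom}\psi=\{0\}$.*

(ii) *Let $v\in C$ be a unit vector with $\langle v,p_i\rangle\ge0$ for all $i\in\mathcal A_j$. Then*
$$-\langle v,x\rangle\le\varepsilon_j\big(\sqrt{n_j}\,\langle x,e_*\rangle+n_j\gamma_{2n_j}\psi(x)\big)\qquad(x\in H).$$

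*Proof:* (i) Let $v$ be one of $e_0,a_k,b_k$, and let $M\in\mathbb R$. Then $M\langle v,p_i\rangle\le G_i$ for all but finitely many $i$. For $v=e_0$, this follows from $\langle e_0,a_l\rangle=0$ and $\Gamma_l\to\infty$. Since all heights are positive, $Mv-M'e_*\in D$ for large $M'$. Hence every $x\in C$ satisfies $\psi(x)\ge M\langle v,x\rangle$ for all $M$, and $\psi(x)<\infty$ forces $x=0$.

(ii) It suffices to show that
$$u:=\frac{-v-\varepsilon_j\sqrt{n_j}\,e_*}{\varepsilon_jn_j\gamma_{2n_j}}\in D .$$
The numerator of $\langle u,p_i+\beta_ie_*\rangle$ is $-\langle v,p_i\rangle-\varepsilon_j\sqrt{n_j}\beta_i$. It is nonpositive for $i\in\mathcal A_j$. It is also nonpositive for $i<j$, since then
$$\varepsilon_j\sqrt{n_j}\,\beta_i\ge\varepsilon_j\varepsilon_{j-1}\sqrt{n_j/n_{j-1}}\ge1 .$$
Every other $i$ belongs to a later stage $l$ and has $G_i=\Gamma_l$. For such $i$, the numerator is at most $1$, and (3.2) gives the required inequality. ∎

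The next lemma locates suitable iterations.

**Lemma 3.2.** *One has $\|x_n\|\le1$ and $\sum_tE_t<\infty$. Almost surely, for all large $j$, there exists $N_j\in[n_j,2n_j]$ such that*
$$\langle v,x_{N_j}\rangle\ge-B\varepsilon_j$$
*for every $v$ as in Lemma 3.1(ii).*

*Proof:* Each function $h$ in the instance is nonnegative and vanishes at $0$. By Proposition 2.1(i), a proximal step therefore satisfies
$$\|x^+\|^2\le\|x\|^2-\|x^+-x\|^2-2\gamma h(x^+).$$
Thus all points generated have norm at most $1$. A Halpern step increases the squared norm by at most $\alpha_n$, so $\sum_tE_t\le1+\sum_n\alpha_n$.

The strong law for bounded martingale differences gives $\sum_{t<T}(\chi_t-\rho_t)=o(T)$ almost surely. Hence, for large $j$, the interval $[n_j,2n_j]$ contains at least $\rho n_j/(2m)$ complete blocks. One of them satisfies $E_t+\bar\alpha_t\le B/n_j$. Put $N_j:=tm$ for this block.

All points of the block lie within $\sqrt{2mE_t}+2\bar\alpha_t\le B/\sqrt{n_j}$ of $x_{N_j}$. One of them lies in $C$. Another, say $q$, is the output of a proximal step on $\psi$. Therefore
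$$|\langle q,e_*\rangle|\le B/\sqrt{n_j},\qquad\gamma_{2n_j}\psi(q)\le B/n_j .$$
Lemma 3.1(ii) gives $\langle v,q\rangle\ge-B\varepsilon_j$. The assertion follows because $\|q-x_{N_j}\|\le B/\sqrt{n_j}\le B\varepsilon_j$. ∎

The component along $p_j$ is nearly preserved as long as neither its height nor its cost has had time to act.

**Lemma 3.3.** *For $0\le N\le N'\le2n_j$,*
$$\langle x_{N'},p_j\rangle\ge\langle x_N,p_j\rangle\prod_{n=N}^{N'-1}(1-\alpha_n)-G_j\sum_{n=N}^{N'-1}\gamma_n-B\varepsilon_j .$$

*Proof:* In a proximal step on $\psi$, Proposition 2.1 gives $(x-x^+)/\gamma\in D$. Hence
$$\langle x^+,p_j\rangle\ge\langle x,p_j\rangle-\gamma G_j-\beta_j\|x^+-x\| .$$
The other proximal steps do not change $\langle\cdot,p_j\rangle$. Since $\langle x_0,p_j\rangle\ge0$, we also have $\langle x_{n+1},p_j\rangle\ge(1-\alpha_n)\langle y_n,p_j\rangle$. Iterate these inequalities. By the Cauchy–Schwarz inequality, the terms containing $\beta_j$ total at most $\beta_j(2n_j\sum_tE_t)^{1/2}\le B\varepsilon_j$. ∎

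*Proof of Theorem 3.1:* Lemma 3.1(i) gives $X^\star=\{0\}$. Fix a sample path for which Lemma 3.2 holds, and put $\mu_j:=\langle x_{N_j},p_j\rangle$.

For large $j\in J_k$, (3.1) and Lemma 3.2 with $v=\tau_j$ give
$$\langle x_{N_j},p_{j+1}\rangle\ge\cos\theta_k\,\mu_j-B\varepsilon_j .$$
Apply Lemma 3.3 to $p_{j+1}$ between $N_j$ and $N_{j+1}$. Either $G_{j+1}=0$, or $j+1\in J_k$. In the latter case, (3.3) bounds the term containing $G_{j+1}$ by $2\Gamma_kn_{j+1}\gamma_{n_{j_k}}\le\varepsilon_{j+1}$. Consequently,
$$\mu_{j+1}\ge\mu_j\cos\theta_k\prod_{n=N_j}^{N_{j+1}-1}(1-\alpha_n)-B\varepsilon_j .\tag{3.4}$$
Since $G_{j_k}=0$, Lemma 3.3 with $N=0$ also gives
$$\mu_{j_k}\ge2^{-k}\prod_{n<N_{j_k}}(1-\alpha_n)-B\varepsilon_{j_k}.\tag{3.5}$$
The number
$$\kappa:=\prod_{n\ge0}(1-\alpha_n)\prod_{l\ge1}(\cos\theta_l)^{2^{l+1}}$$
is positive, because $\sum_n\alpha_n<\infty$ and $\sum_l2^l\theta_l^2<\infty$. For large $k$ and all $j\ge j_k$, (3.4) and (3.5) yield $\mu_j\ge\kappa2^{-k}-B4^{-k}$. Fixing one sufficiently large $k$ shows that $\liminf_j\mu_j>0$.

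Now let $v_k:=(e_0-b_k)/\sqrt2$. This unit vector is orthogonal to $p_i$ for all $i\in\mathcal A_j$ and $j\in J_k$. Apply Lemma 3.2 to $\pm v_k$ and use $\sqrt2e_0=c_k+v_k$. For large $j\in J_k$, this gives
$$\big|\sqrt2\langle x_{N_j},e_0\rangle-\langle x_{N_j},c_k\rangle\big|\le B\varepsilon_j .\tag{3.6}$$
Taking the indices $j$ with $p_j=c_k$ shows that $\limsup_n\langle x_n,e_0\rangle>0$. Hence the bounded sequence $(x_n)$ has a nonzero weak cluster point.

For the last index $j$ of $J_k$, one has $\tau_j=-\cos\theta_k\,c_k+\sin\theta_k\,a_{k+1}$. Lemma 3.2 then gives
$$\cos\theta_k\langle x_{N_j},c_k\rangle\le\sin\theta_k+B\varepsilon_j .$$
By (3.6), $\liminf_n\langle x_n,e_0\rangle\le0$. Therefore $(x_n)$ does not converge weakly. ∎

## 4 Convergence outside the range of the example

### 4.1 Convergence analysis for square-summable step sizes

**Theorem 4.1.** *Consider Problem 2.1 under Assumptions 2.1 and 2.2, with $\sum_n\gamma_n^2<\infty$. The following hold almost surely.*

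(i) *If $\sum_n\alpha_n=\infty$, then $(x_n)$ converges strongly to $P_{X^\star}(x_0)$.*

(ii) *If $\sum_n\alpha_n<\infty$ and $\liminf_nn\gamma_n>0$, then $(x_n)$ converges weakly to a point of $X^\star$.*

(iii) *The conclusion of (ii) also holds if $\sum_n\alpha_n<\infty$, $\sum_n\gamma_n=\infty$, and*
$$\overline{\textstyle\bigcap_j\operatorname{dom}h^{(j)}}=\textstyle\bigcap_j\overline{\operatorname{dom}h^{(j)}} .\tag{4.1}$$
*Condition (4.1) holds whenever all $f^{(i)}$ are real-valued.*

The proof rests on Lemmas 4.1–4.3. Take $z=P_{X^\star}(x_0)$, and define
$$\Phi_t(p):=\sum_{j=1}^{2I}\inf_{q\in H}\Big\{g^{(j)}(q)+\frac{\|p-q\|^2}{\bar\gamma_t}\Big\},\qquad\phi_t:=\min\{1,\Phi_t(\bar x_t)\},$$
$$R_t:=1+\|\bar x_t-z\|,\qquad\delta_t:=\bar\gamma_t^2+\bar\gamma_t-\bar\gamma_{t+1}.$$
As $t$ increases, $\Phi_t(p)$ is nondecreasing and $\bar\gamma_t\Phi_t(p)$ is nonincreasing. Both vanish for $p\in X^\star$. The letters $c$ and $K$ denote positive deterministic constants independent of $t$ and $p$.

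**Lemma 4.1.** *Under Assumptions 2.1 and 2.2, all points generated in block $t$ lie within $K(\sqrt{E_t}+\bar\gamma_tR_t)$ of $\bar x_t$, and*
$$\chi_t\,\bar\gamma_{t+1}\Phi_{t+1}(\bar x_t)\le K(E_t+\delta_tR_t^2).\tag{4.2}$$
*Moreover, on every sample path and for all $p\in H$,*
$$\begin{aligned}\|\bar x_{t+1}-p\|^2\le{}&\|\bar x_t-p\|^2-\tfrac18E_t-c\bar\gamma_t\phi_t+K\bar\gamma_t\Phi_t(p)\\&+2\bar\alpha_t\langle x_0-\bar x_t,\bar x_t-p\rangle+\nu_t(p),\end{aligned}\tag{4.3}$$
*where*
$$\nu_t(p):=\bar\gamma_t\zeta_t+2\bar\gamma_t\langle\xi_t,p-z\rangle+K\delta_t(R_t+\|p-z\|)^2 .$$
*Here $\zeta_t\in\mathbb R$ and $\xi_t\in\operatorname{span}\{u^{(j)}\}$ are $\mathcal F_{t+1}$-measurable, have conditional mean zero given $\mathcal F_t$, and satisfy $|\zeta_t|\le KR_t$ and $\|\xi_t\|\le K$.*

*Proof:* Since $z=\mathrm{Prox}_{\gamma h^{(j)}}(z+\gamma u^{(j)})$, a proximal step increases the distance to $z$ by at most $\gamma\|u^{(j)}\|$. Hence all points of the block lie within $KR_t$ of $z$, and each Halpern step has length at most $K\bar\gamma_tR_t$. This proves the first assertion. In a complete block, each $h^{(j)}$ produces a point $q$ with $\bar\gamma_{t+1}g^{(j)}(q)\le E_t$. Using these points in the definition of $\Phi_{t+1}(\bar x_t)$ proves (4.2).

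Consider a proximal step of length $d:=\|x^+-x\|$, and omit the superscript $(j)$. Proposition 2.1(i) gives $x-x^+-\gamma u\in\gamma\partial g(x^+)$. Thus, for $q\in\operatorname{dom}g$,
$$\begin{aligned}\|x^+-p\|^2-\|x-p\|^2&=-d^2+2\langle x-x^+,p-x^+\rangle\\&\le-d^2+2\gamma\big(g(q)-g(x^+)\big)+2(d+\gamma\|u\|)\|p-q\|-2\gamma\langle u,x^+-p\rangle\\&\le-\tfrac12\big(d^2+\gamma g(x^+)\big)+3\big(\bar\gamma_tg(q)+\|p-q\|^2\big)-2\gamma\langle u,x^+-p\rangle+K\bar\gamma_t^2 .\end{aligned}$$
After taking the infimum over $q$, the second term is at most $3\bar\gamma_t\Phi_t(p)$. A Halpern step changes $\|\cdot-p\|^2$ by
$$2\alpha_n\langle x_0-y_n,y_n-p\rangle+\alpha_n^2\|x_0-y_n\|^2 .$$

Sum these estimates over the block. In the inner products, replace $x^+$ and $y_n$ by $\bar x_t$, and replace $\gamma$ by $\bar\gamma_t$. With $S:=R_t+\|p-z\|$, the resulting error and the remaining second-order terms total at most
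$$K\bar\gamma_t(\sqrt{E_t}+\bar\gamma_tR_t)S+K(\bar\gamma_t-\bar\gamma_{t+1})S\le\tfrac14E_t+K\delta_tS^2 .$$
Let $\xi_t$ be the sum of the multipliers over the proximal steps of the block. Assumption 2.1 gives $\mathbb E[\xi_t|\mathcal F_t]=m\sum_j\pi_ju^{(j)}=0$. We have obtained
$$\begin{aligned}\|\bar x_{t+1}-p\|^2\le{}&\|\bar x_t-p\|^2-\tfrac14E_t+K\bar\gamma_t\Phi_t(p)-2\bar\gamma_t\langle\xi_t,\bar x_t-p\rangle\\&+2\bar\alpha_t\langle x_0-\bar x_t,\bar x_t-p\rangle+K\delta_tS^2 .\end{aligned}$$

Finally, $\bar\gamma_t\phi_t\le\bar\gamma_{t+1}\Phi_{t+1}(\bar x_t)+\delta_t$. By (4.2), there is $c'>0$ such that
$$-\tfrac18E_t\le-c'\chi_t\bar\gamma_t\phi_t+K\delta_tR_t^2\le-c'\rho\bar\gamma_t\phi_t+c'\bar\gamma_t\phi_t(\rho_t-\chi_t)+K\delta_tR_t^2 .$$
This proves (4.3) with $\zeta_t:=c'\phi_t(\rho_t-\chi_t)-2\langle\xi_t,\bar x_t-z\rangle$. ∎

**Lemma 4.2.** *Suppose also that $\gamma_n\to0$, and consider a bounded sample path.*

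(i) *If $\phi_{t_k}\to0$ and $\bar x_{t_k}\rightharpoonup y$, then $y\in X^\star$.*

(ii) *If there are indices $s(t)\le t$ with $\phi_{s(t)}\to0$ and $\|\bar x_t-\bar x_{s(t)}\|\to0$, then all weak cluster points of $(x_n)$ lie in $X^\star$.*

*Proof:* (i) For each $j$, there are points $q_k$ with $\|q_k-\bar x_{t_k}\|\to0$ and $g^{(j)}(q_k)\to0$. Weak lower semicontinuity gives $g^{(j)}(y)=0$.

(ii) Apply (4.3) with $p=\bar x_{s(t)}$. For large $t$, we have $\bar\gamma_t\Phi_t(p)\le\bar\gamma_{s(t)}\phi_{s(t)}\to0$, so $E_t\to0$. By Lemma 4.1, $(x_n)$ has the same weak cluster points as $(\bar x_t)$, and hence as $(\bar x_{s(t)})$. Now apply (i). ∎

**Lemma 4.3.** *Under the assumptions of Theorem 4.1, $\sup_t\mathbb E[R_t^2]<\infty$. Almost surely, $(x_n)$ is bounded and $\sum_t\nu_t(p)$ converges uniformly for $p$ in bounded sets.*

*Proof:* Put $V_t:=\|\bar x_t-z\|^2$. Since $2\langle x_0-\bar x_t,\bar x_t-z\rangle\le V_0-V_t$, (4.3) gives
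$$V_{t+1}\le(1-\bar\alpha_t)V_t+\bar\alpha_tV_0+\nu_t(z).\tag{4.4}$$
For large $t$, we have $\bar\alpha_t\le1$. Taking expectations then shows that $1+\max\{V_0,\mathbb E[V_t]\}$ grows by a factor of at most $1+K\delta_t$ at each step. Since $\sum_t\delta_t<\infty$, it is bounded.

Consequently, $\sum_t\bar\gamma_t\zeta_t$ and $\sum_t\bar\gamma_t\xi_t$ are $L^2$-bounded martingales, and $\sum_t\delta_tR_t^2<\infty$ almost surely. This proves the assertion about $\nu_t$. With $T_t:=\sum_{r\ge t}\nu_r(z)\to0$, (4.4) becomes
$$V_{t+1}+T_{t+1}\le(1-\bar\alpha_t)(V_t+T_t)+\bar\alpha_t(V_0+T_t).$$
Hence $(V_t)$ is almost surely bounded, and so is $(x_n)$. ∎

*Proof of Theorem 4.1:* Fix a sample path for which Lemma 4.3 holds. Whenever $(V_t)$ converges, (4.3) with $p=z$ gives $E_t\to0$. In that case, Lemma 4.1 shows that it suffices to prove convergence of $(\bar x_t)$.

(i) For each $\varepsilon>0$, there is $M$ such that
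$$\langle x_0-z,\bar x_t-z\rangle\le\varepsilon+M\phi_t\qquad\text{for all }t .$$
Otherwise, Lemma 4.2(i) would give $y\in X^\star$ with $\langle x_0-z,y-z\rangle\ge\varepsilon$, contradicting $z=P_{X^\star}(x_0)$. Since $\bar\alpha_t=o(\bar\gamma_t)$, (4.3) yields, for large $t$,
$$V_{t+1}+T_{t+1}\le(1-2\bar\alpha_t)(V_t+T_t)+2\bar\alpha_t(\varepsilon+T_t).$$
As $\sum_t\bar\alpha_t=\infty$, we obtain $\limsup_tV_t\le\varepsilon$. Thus $V_t\to0$.

In (ii) and (iii), the terms of (4.3) containing $\bar\alpha_t$ are absolutely summable, uniformly for bounded $p$. Taking $p\in X^\star$ shows that $(\|\bar x_t-p\|)$ converges and that
$$\sum_t\bar\gamma_t\phi_t<\infty .\tag{4.5}$$
Moreover, summing (4.3) gives
$$\|\bar x_t-p\|^2\le\|\bar x_s-p\|^2+K\sum_{r=s}^{t-1}\bar\gamma_r\Phi_r(p)+o(1)\qquad(s\to\infty),\tag{4.6}$$
uniformly for $t\ge s$ and bounded $p$. By Proposition 2.1(iii), it remains to show that the weak cluster points lie in $X^\star$.

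(ii) Let $s=s(t)$ minimize $\bar\gamma_s\phi_s$ over $t/2\le s\le t$. By (4.5), $t\bar\gamma_s\phi_s\to0$. The hypothesis gives $\liminf_tt\bar\gamma_{s(t)}>0$, so $\phi_{s(t)}\to0$. In particular, $\phi_s=\Phi_s(\bar x_s)$ for large $t$. Then (4.6) with $p=\bar x_s$ gives
$$\|\bar x_t-\bar x_s\|^2\le Kt\bar\gamma_s\phi_s+o(1)\to0 ,$$
and Lemma 4.2(ii) applies.

(iii) Taking expectations in (4.3) with $p=z$ gives $\sum_t\mathbb E[E_t]<\infty$. By (4.2) and $\rho_t\ge\rho$, it follows that $\sum_t\bar\gamma_{t+1}\Phi_{t+1}(\bar x_t)<\infty$ almost surely. Hence the distance from $\bar x_t$ to each $\operatorname{dom}h^{(j)}$ tends to zero. If $\bar x_{t_k}\rightharpoonup y$ with $t_k\to\infty$, then $y$ therefore belongs to the set in (4.1).

Put $\eta_k:=1/k+(\sum_{r\ge t_k}\bar\gamma_r\phi_r)^{1/2}$, which tends to zero. Let $s_k$ be the first $s\ge t_k$ with $\phi_s\le\eta_k$. It exists because of (4.5) and $\sum_t\bar\gamma_t=\infty$, and it satisfies
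$$\sum_{r=t_k}^{s_k-1}\bar\gamma_r\le\eta_k .$$
Along a subsequence, $\bar x_{s_k}\rightharpoonup y'$, and Lemma 4.2(i) gives $y'\in X^\star$.

Let $p\in\bigcap_j\operatorname{dom}h^{(j)}$. Since $\Phi_r(p)\le\sum_jg^{(j)}(p)<\infty$, (4.6) gives
$$\|\bar x_{s_k}-p\|^2-\|\bar x_{t_k}-p\|^2\le o(1).$$
The same difference with $y'$ in place of $p$ tends to zero. Subtracting it and passing to the limit yields $\langle y'-y,y'-p\rangle\le0$. By (4.1), $p$ can be taken arbitrarily close to $y$. Hence $y=y'\in X^\star$.

If all $f^{(i)}$ are real-valued, both sides of (4.1) equal $\bigcap_iC^{(i)}$. ∎

### 4.2 Convergence analysis for slowly decreasing step sizes

The same inequality also covers step sizes that are not square-summable.

**Theorem 4.2.** *Consider Problem 2.1 under Assumptions 2.1 and 2.2. Suppose that $1/\gamma_{n+1}-1/\gamma_n\to0$, that $\gamma_n\log n\to0$, and that $(x_n)$ is almost surely bounded. Then almost surely all weak cluster points of $(x_n)$ lie in $X^\star$.*

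*Proof:* Fix an integer $M\ge2$, and consider the windows $W_t:=\{s:t-M/\bar\gamma_t\le s<t\}$. The hypotheses imply that $1/\bar\gamma_t=o(t)$ and that $\bar\gamma_s/\bar\gamma_t\to1$ uniformly on $W_t$. Hence $\sum_{r\in W_t}(\delta_r+\bar\alpha_r)\to0$.

For fixed $R$ and $\varepsilon>0$, large $t$, and $s\in W_t$, Azuma's inequality gives
$$\mathbb P\Big(\Big|\sum_{r=s}^{t-1}\bar\gamma_r\zeta_r\mathbf 1_{\{R_r\le R\}}\Big|>\varepsilon\Big)\le2\exp\Big(-\frac{c\varepsilon^2}{R^2M\bar\gamma_t}\Big).$$
These bounds are summable over $t$ and $s\in W_t$, since $\bar\gamma_t\log t\to0$. The finitely many coordinates of $\xi_r$ satisfy bounds of the same form. By the Borel–Cantelli lemma and boundedness of the path, almost surely $\sum_{r=s}^{t-1}\nu_r(p)\to0$ uniformly for $s\in W_t$ and bounded $p$. Thus (4.6) holds for $s\in W_t$.

Summing (4.3) with $p=z$ gives $\sum_{r\in W_t}\bar\gamma_r\phi_r\le B$ for large $t$. Here and below, $B$ depends on the path but not on $M$. Choose $s$ to minimize $(t-s)\phi_s$ subject to $1\le\bar\gamma_t(t-s)\le M$. The sum of $1/(t-r)$ over this range tends to $\log M$. Therefore, for large $t$,
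$$\phi_s\le\bar\gamma_t(t-s)\phi_s\le B/\log M .$$
For large $M$, this implies $\phi_s=\Phi_s(\bar x_s)$. Then (4.6) with $p=\bar x_s$ gives $\|\bar x_t-\bar x_s\|^2\le B/\log M+o(1)$. Letting $M$ increase sufficiently slowly with $t$ produces the indices required in Lemma 4.2(ii). ∎

## 5 Comparison of step-size sequences

Table 1 applies the theorems to specific sequences, with the formulas understood for large $n$. Each positive entry holds almost surely for every instance of Problem 2.1 of the stated type, under Assumption 2.1. "Can fail" means that Theorem 3.1 provides an instance without weak convergence.

**Table 1.** Behavior of Algorithm 1.

| $\gamma_n$ | $\alpha_n$ | Real-valued $f^{(i)}$ | Lower semicontinuous $f^{(i)}$ |
|---|---|---|---|
| $n^{-a}$, $0<a\le1/2$ | $o(\gamma_n)$ | optimal weak cluster points, if bounded | optimal weak cluster points, if bounded |
| $n^{-a}$, $1/2<a\le1$ | $0$ | weak convergence | weak convergence |
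| $2^{-k}$ for $2^{k-1}\le n<2^k$ | $0$ | weak convergence | weak convergence |
| $1/k!$ for $(k-1)!\le n<k!$ | $0$ | weak convergence | can fail |
| $1/(n\log n)$ | $0$ | weak convergence | can fail |
| $1/(n\log n)$ | $\gamma_n/\log\log n$ | strong convergence | strong convergence |

All rows except the first satisfy (1.1), so the classical conditions do not distinguish these cases. The last two rows show that even a very small Halpern weight can turn failure of weak convergence into strong convergence.

## 6 Conclusion

For finitely many lower semicontinuous convex functions, metric projections, and problems with Lagrange multipliers, an exact convergence condition was obtained for Algorithm 1 with nonincreasing square-summable steps and $\alpha_n=o(\gamma_n)$. The Halpern step can be omitted for all such problems precisely when $\liminf_nn\gamma_n>0$. Below that threshold, one function and one hyperplane suffice to destroy weak convergence.

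The example uses an extended-valued function, so it marks a limit on extensions of [10, Theorem 4.1] and does not contradict that theorem. Theorem 4.1(iii) shows that this feature is unavoidable under (1.1). General firmly nonexpansive constraint mappings, problems without multipliers, and nonmonotone step sizes are not covered.
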